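\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem*{thmfull}{Theorem 1 (explicit form)}
\newtheorem{ass}{Assumption}
\newtheorem{lem}{Lemma}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\R}{\mathbb{R}}

\title{A Huber Loss Descent Approach to Byzantine Convergence\\ of Oblivious Robots in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider $n$ asynchronous robots without names, memory or shared coordinates, of which up to $f$ are Byzantine. On a line, the correct robots can converge to a point if $n>5f$. The problem in higher dimensions was left open in 2009. We solve it with a rule that descends the multi-dimensional Huber loss. Firstly, $n>5f$ is sufficient in every dimension. Secondly, convergence is geometric, with a rate that does not depend on the dimension. Thirdly, the total distance travelled is bounded under every schedule. We then prove that no deterministic algorithm works for $3\leq n\leq 5f$ when local coordinate systems are adversarial. Hence $5f+1$ is the exact threshold in all dimensions.
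\end{abstract}

\section{Introduction}

In the oblivious robot model \cite{sy,fps}, identical robots in $\R^d$ repeatedly look at each other, compute a destination and move. They have no identifiers, memory, messages or common coordinate system. A basic agreement task in this model is \emph{convergence}, which asks all robots to approach one point that is not fixed in advance. Without faults, moving to the center of gravity solves it, even under full asynchrony \cite{cp}.

The task is much harder if up to $f$ of the $n$ robots are Byzantine. A fully asynchronous scheduler can leave some correct robots asleep for arbitrarily long. During that time the faulty robots can mislead the others arbitrarily many times, so even a tiny error per move may add up to an unbounded drift.

Bouzid, Potop-Butucaru and Tixeuil analyzed this problem on the line. They showed that $n>3f$ is enough if the ratio of activation frequencies is bounded \cite{bpt-tcs,bpt-bounded}, and that $n>5f$ is enough under full asynchrony \cite{bpt-async}. Their algorithms are \emph{cautious}, which means that a correct robot never aims outside the convex hull of the correct robots. They also proved that cautious algorithms need $n>5f$ under full asynchrony. The multi-dimensional case is stated as open in \cite{bpt-bounded} and is left to future work in \cite{bpt-async}. To our knowledge it has remained open. Two natural extensions fail. Running the one-dimensional rule coordinate-wise requires common axes, which the robots lack. Staying in the convex hull requires $n>(d+2)f$, so the tolerable fraction of faults vanishes as $d$ grows.

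Our solution comes from federated learning. Zhao, Yu and Wan \cite{zyw} aggregate gradients by minimizing a multi-dimensional Huber loss. Their key observation is that this loss treats nearby vectors as an ordinary average does, while it caps the pull of any single vector. The loss is also rotation invariant, so a robot can use it without a compass. However, their threshold is set from a known noise level, whereas robots do not even share a unit of length. We therefore let a robot take a short step only along a direction that decreases the Huber loss for a whole range of thresholds, by more than $f$ robots could account for.

For the analysis, we replace the convex hull by an energy. It is the sum of Huber losses over all pairs of correct robots, with a threshold that follows their current spread. No robot can evaluate this energy. Nevertheless, every move based on a reasonably recent snapshot decreases it in proportion to the length of the move. Outdated moves are charged to the movement that made them outdated. As a result, the total distance travelled is finite, which rules out drift.

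This paper contributes the following:
\begin{itemize}
\item A deterministic algorithm for Byzantine convergence under full asynchrony, for all $n>5f$ and all $d$;
\item Dimension-free bounds on the convergence time, the distance travelled and the location of the limit;
\item A matching impossibility result for all deterministic algorithms, whether cautious or not;
\item An implementation whose cost per cycle is linear in $d$.
\end{itemize}

Section~\ref{sec:method} gives the model and the algorithm. Sections~\ref{sec:upper} and~\ref{sec:lower} state the results above and below the threshold. Section~\ref{sec:implement} explains the computation, Section~\ref{sec:compare} discusses earlier work, Section~\ref{sec:example} works through a small instance, and Section~\ref{sec:conc} concludes. Both theorems are proved in the appendix.

\section{The Proposed Method}\label{sec:method}

We first fix the model. Robot $i\in[n]=\{1,\ldots,n\}$ is at $x_i(t)\in\R^d$ at time $t\geq0$. At most $f$ robots are Byzantine, and their positions are arbitrary at all times. The others are correct. They start at arbitrary positions and run the same deterministic algorithm.

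\begin{ass}\label{ass:view}
When a correct robot $i$ looks at time $s$, it receives the multiset
\[
\{cO(x_j(s)-x_i(s)) : j\in[n]\}.
\]
The scale $c>0$ and the orthogonal matrix $O$ form its frame, which the adversary chooses at each look. The algorithm maps this multiset alone to a destination in the same frame.
\end{ass}

Multiplicities are visible, as in \cite{bpt-tcs,bpt-bounded,bpt-async}. Choosing the frame anew in each cycle follows the formal model of \cite{auger}.

\begin{ass}\label{ass:schedule}
The schedule is of one of two types.

(a) (Asynchronous) Each correct robot has cycles $[s_1,e_1],[s_2,e_2],\ldots$, with $s_l<e_l\leq s_{l+1}$ and $s_l\to\infty$. It looks at time $s_l$. During the cycle it moves continuously and monotonically along the segment to its destination, with arbitrary speed and pauses. By time $e_l$ it has arrived or has travelled at least $\delta$, in which $\delta>0$ is unknown to the robots. Outside its cycles it is at rest.

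(b) (Semi-synchronous) In each round, the adversary activates a set of correct robots. They look simultaneously and reach their destinations before the next round. Each correct robot is activated infinitely often.
\end{ass}

Type (b) is a special case of type (a). We prove the positive result under (a) and the negative result under (b).

Now we design the algorithm. For a threshold $T>0$, take the multi-dimensional Huber loss of \cite{zyw}, which extends \cite{huber}, and divide it by $T$:
\begin{equation}\label{eq:huber}
\ell_T(z)=\begin{cases}\norm{z}^2/(2T)&\text{if }\norm{z}\leq T,\\ \norm{z}-T/2&\text{if }\norm{z}>T,\end{cases}
\qquad
\psi_T(z)=\nabla\ell_T(z)=\frac{z}{\max\{T,\norm{z}\}}.
\end{equation}
Let $z_1,\ldots,z_n$ be a snapshot, including the observer itself at the origin. The negative gradient of $y\mapsto\sum_j\ell_T(z_j-y)$ at the origin is
\begin{equation}
F_T=\sum_{j=1}^n\psi_T(z_j).
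\end{equation}
For $n>5f$, define the parameters
\begin{equation}\label{eq:param}
\Delta=n-5f,\qquad \kappa=\frac{\Delta}{n},\qquad \tau=\frac{\kappa^2}{2^7n},\qquad \gamma=\frac{\kappa^4}{2^{16}n^2}.
\end{equation}
Let $R$ and $R'$ be the $(n-2f)$-th and the $(n-f)$-th smallest of $\norm{z_1},\ldots,\norm{z_n}$. If $R>0$, we score a unit vector $v$ by its worst descent rate over a range of thresholds:
\begin{equation}\label{eq:score}
G(v)=\min_{\tau R\leq T\leq R}\ip{F_T}{v}.
\end{equation}
Algorithm~\ref{alg} is the resulting rule.

\begin{algorithm}[h]
\caption{Huber loss descent (one cycle)}\label{alg}
\textbf{Input:} Snapshot $z_1,\ldots,z_n$\\
\textbf{Parameter:} $f<n/5$, and $\Delta,\kappa,\tau,\gamma$ from \eqref{eq:param}\\
\textbf{Output:} Destination, in which $0$ means staying
\begin{algorithmic}
\STATE Compute $R$ and $R'$;
\STATE \textbf{if} $R=0$ or $R<\kappa R'/4$ \textbf{then return} $0$;
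\STATE Find a unit vector $v$ with $G(v)\geq\max_{\norm{u}=1}G(u)-\Delta/8$;
\STATE \textbf{if} $G(v)\geq f+\Delta/4$ \textbf{then return} $\gamma Rv$ \textbf{else return} $0$.
\end{algorithmic}
\end{algorithm}

A change of frame rescales $R$ and $R'$ and maps admissible directions to admissible directions. Our analysis covers every admissible choice of $v$. Hence we may describe all snapshots in one global frame, with $z_j=x_j(s)-x_i(s)$.

Both parts of the Huber loss are needed. With the squared loss, one distant faulty robot controls the direction of motion. With the loss $\norm{z}$, the robots freeze. For example, if the correct robots form two equal clusters, then one faulty robot that joins the observer makes the observer's own position the geometric median. The linear part of \eqref{eq:huber} limits the total faulty pull to $f$, and the quadratic part lets a robot leave its cluster without resistance.

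The number $5$ has a simple explanation. One of the two farthest correct robots feels a correct pull of at least $(n-f)/2$. The adversary can cancel $f$ of it. What remains must still exceed $f$, or else it could be entirely fake. This gives $(n-f)/2>2f$, which is $n>5f$.

\textbf{Notations.} $\norm{\cdot}$ is the Euclidean norm, and $a\lesssim b$ means $a\leq Cb$ for an absolute constant $C$. $D_0$ is the initial diameter of the correct robots. Time is measured in epochs $[t_r,t_{r+1}]$. Here $t_0=0$, and $t_{r+1}$ is the first time by which every correct robot has completed a cycle that began at or after $t_r$.

\section{Theoretical Analysis for $n>5f$}\label{sec:upper}

The main result is stated here up to constants. Appendix~\ref{app:upper} gives explicit values.

\begin{thm}\label{thm:upper}
Let $d\geq1$ and $n>5f$. Under Assumptions~\ref{ass:view} and~\ref{ass:schedule}(a), every execution of Algorithm~\ref{alg} has the following properties.

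(1) (Convergence) All correct robots converge to a common point $x^*$.

(2) (Distance) Together they travel a distance $\lesssim nD_0/\kappa$. Moreover, $\norm{x^*-x_i(0)}\lesssim D_0/\kappa$ for every correct robot $i$.

(3) (Time) For $0<\xi\leq D_0/2$, all correct robots stay within $\xi$ of $x^*$ after $K$ epochs, with
\begin{equation}\label{eq:time}
K\lesssim\frac{nD_0}{\kappa\delta}+\frac{n^3}{\kappa^6}\ln\frac{nD_0}{\kappa\xi}.
\end{equation}
\end{thm}

None of these bounds involves $d$. If $f/n$ is bounded away from $1/5$, then a correct robot travels $O(D_0)$ on average, which is optimal up to a constant. The first term of \eqref{eq:time} is the price of interrupted moves, and it disappears if robots always reach their destinations. The robots need not be told $f$. They can count $n$ and use $f=\lfloor(n-1)/5\rfloor$, in which case $\kappa\geq1/n$ and all bounds remain polynomial in $n$.

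\section{Theoretical Analysis for $n\leq5f$}\label{sec:lower}

The lower bound of \cite{bpt-async} applies only to cautious algorithms. In high dimensions, Theorem~\ref{thm:upper} already tolerates more faults than any cautious algorithm can (see Section~\ref{sec:compare}). It is thus natural to ask whether giving up caution can also lower the constant $5$. The answer is negative.

\begin{thm}\label{thm:lower}
Let $d\geq1$ and $3\leq n\leq5f$. Under Assumptions~\ref{ass:view} and~\ref{ass:schedule}(b), every deterministic algorithm has an execution with at most $f$ Byzantine robots in which the diameter of the correct robots does not tend to zero.
\end{thm}

Therefore, for $n\geq3$, under either schedule and in every dimension, deterministic Byzantine convergence is possible if and only if $n\geq5f+1$.

The proof borrows the schedule of \cite{bpt-async}, which shuttles one group of robots between two others. In that work, caution keeps the two outer groups nearly fixed. Our addition is to derive the properties needed by this schedule from convergence alone. This step uses the adversary's freedom to choose a new frame at each look.

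\section{Implementation}\label{sec:implement}

Only the choice of $v$ needs explanation. Call $\tau R$, $R$ and all values $\norm{z_j}$ between them breakpoints. We have
\[
F_T=\frac1T\sum_{\norm{z_j}\leq T}z_j+\sum_{\norm{z_j}>T}\frac{z_j}{\norm{z_j}},
\]
which is affine in $1/T$ between consecutive breakpoints. Hence $G(v)=\min_{p\in\mathcal F}\ip{p}{v}$, in which $\mathcal F$ consists of the at most $n+2$ vectors $F_T$ at the breakpoints. Sorting and prefix sums produce $\mathcal F$ in $O(n\log n+nd)$ operations.

We then run Gilbert's algorithm \cite{gilbert}. Start from $g=F_R$ and repeat the following steps.
\begin{enumerate}
\item If $\norm{g}<f+\Delta/4$, stop and stay.
\item Let $v=g/\norm{g}$. If $G(v)\geq\norm{g}-\Delta/8$, stop and use $v$.
\item Take $p\in\mathcal F$ minimizing $\ip{p}{g}$, and replace $g$ by the shortest vector on the segment $[g,p]$.
\end{enumerate}
The vector $g$ stays in the convex hull of $\mathcal F$, so $G(u)\leq\norm{g}\leq n$ for every unit vector $u$. Thus both stopping rules agree with Algorithm~\ref{alg}. In step 3, the number $a=\ip{g-p}{g}$ satisfies $\norm{g}\Delta/8<a\leq2n^2$, and $\norm{p-g}\leq 2n$. The point $g+a(p-g)/(4n^2)$ lies on the segment and has squared norm at most
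\[
\norm{g}^2-\frac{a^2}{4n^2}\leq\Big(1-\frac{\kappa^2}{256}\Big)\norm{g}^2.
\]
Since $f+\Delta/4=(n-f)/4\geq n/5$, the loop ends after $O(\kappa^{-2})$ iterations. One cycle therefore costs $O(n\log n+nd/\kappa^2)$ real operations.

\section{Comparison with Related Work}\label{sec:compare}

Table~\ref{tab} lists the closest algorithms for oblivious robots without common coordinates.

\begin{table}[h]
\centering
\begin{tabular}{l|c|c|c}
\hline
Method & Dimension & Scheduler & Resilience\\
\hline
Agmon and Peleg \cite{ap} & $2$ & fully synchronous & $n>3f$\\
Bouzid et al.\ \cite{bpt-tcs} & $1$ & fully synchronous & $n>2f$\\
Bouzid et al.\ \cite{bpt-bounded} & $1$ & bounded asynchrony & $n>3f$\\
Bouzid et al.\ \cite{bpt-async} & $1$ & fully asynchronous & $n>5f$\\
\textbf{This paper} & \textbf{any} & \textbf{fully asynchronous} & $n>5f$\\
\hline
\end{tabular}
\caption{Deterministic Byzantine convergence. The algorithm of \cite{ap} achieves exact gathering.}\label{tab}
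\end{table}

The first aspect is the scheduler. Among the earlier entries, only \cite{bpt-async} allows unbounded asynchrony, and it relies on the ordering of the line. The recent gathering result of \cite{fsw} assumes round-robin activation. On the negative side, the bound for arbitrary deterministic algorithms in \cite{auger} excludes $n\leq3f$. Theorem~\ref{thm:lower} extends this to $n\leq5f$.

The second aspect is the dimension. Methods based on Tverberg points or centerpoints \cite{ph,abbas} keep robots in the convex hull. In our model, any cautious algorithm fails for $2f<n\leq(d+2)f$, by the following version of the argument in \cite{mhvg}. Split the robots into $q=\lceil n/f\rceil$ nonempty groups of size at most $f$. Place $q-1$ correct groups at affinely independent points, and activate them one at a time. When a group looks, place the faulty group so that the relative positions $y_1,\ldots,y_{q-1}$ of the other groups sum to zero. Each of these groups could be the faulty one, so a cautious destination lies in $\bigcap_m\operatorname{cone}\{y_l:l\neq m\}=\{0\}$. No correct robot ever moves. In particular, for $d\geq4$ and $f\geq1$, no cautious algorithm works with $n=5f+1$. In message passing, dimension-free resilience has been obtained by relaxing the convex hull requirement \cite{jungle,ms}. Those protocols use identities and memory, which oblivious robots lack.

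The third aspect is the technique. The loss, and the way its bounded gradient is used against faulty inputs, are taken from \cite{zyw}. A gradient step on this loss is a centered clipping step \cite{khj,gdh}. Clipping around an agent's own state appears in synchronous gossip \cite{hkj}, and pairwise robust penalties for consensus appear in \cite{bbj}. Small steps are a classical way to absorb bounded delays \cite{tba}. The new ingredients here are descent over a range of thresholds, an energy whose threshold no robot knows, and a charging argument that needs no bound on the delays.

\section{Numerical Example}\label{sec:example}

The following instance is computed by hand; we report no simulations. Let $n=6$ and $f=1$, so that a move requires $G(v)\geq5/4$. Put three correct robots at $0$ and two at a unit vector $e$.

Suppose a robot at $0$ looks while the faulty robot is at $-e$. Then $R=R'=1$ and $F_T=e$ for all $T\leq1$, so the robot stays. The adversary can thus block the larger group. A robot at $e$ also has $R=R'=1$, wherever the faulty robot is. It sees three unit pulls in direction $-e$ and at most one unit of opposing pull. Hence $G(-e)\geq2$, its chosen direction has $G(v)\geq15/8$, and it moves.

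\section{Conclusion}\label{sec:conc}

We have shown that $5f+1$ robots are necessary and sufficient for deterministic Byzantine convergence under full asynchrony, in every dimension. The algorithm applies the multi-dimensional Huber loss as a descent criterion, and the same loss supplies the energy in its analysis. Some questions remain. The step size is conservative, and we have not optimized the powers of $n$ and $\kappa$ in \eqref{eq:time}. Theorem~\ref{thm:upper} also holds for bounded schedulers and for robots with fixed frames, but Theorem~\ref{thm:lower} does not cover those settings, where fewer robots may suffice.

\appendix

\section{A Common Lemma on the Huber Loss}

\begin{lem}\label{lem:huber}
For $z,z'\in\R^d$ and $0<T\leq S$, the following statements hold.

(a) $\ell_T(z)$ is continuously differentiable in $(z,T)$, with $0\leq\ell_T(z)\leq\norm{z}$ and $|\partial_T\ell_T(z)|\leq1/2$.

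(b) $\norm{\psi_T(z)}\leq1$ and $\norm{\psi_T(z)-\psi_T(z')}\leq\norm{z-z'}/T$.

(c) $\norm{\psi_S(z)}\leq\norm{\psi_T(z)}$ and $\norm{\psi_T(z)-\psi_S(z)}\leq1-\norm{\psi_S(z)}$.
\end{lem}
\begin{proof}
The bounds on $\ell_T$ follow from \eqref{eq:huber}. On both pieces, $\nabla_z\ell_T=\psi_T$ and $\partial_T\ell_T=-\norm{\psi_T}^2/2$, and these functions are continuous. This proves (a). For (b), $\psi_T(z)$ is the projection of $z/T$ onto the unit ball, and this projection is nonexpansive. For (c), $\psi_S(z)$ and $\psi_T(z)$ are nonnegative multiples of $z$, with lengths $\min\{1,\norm{z}/S\}\leq\min\{1,\norm{z}/T\}\leq1$.
\end{proof}

\section{Proof of Theorem 1}\label{app:upper}

\begin{thmfull}
Let $\Lambda=8nD_0/\kappa$ and $\rho=2^{-22}\kappa^6/n^3$. The correct robots converge to a common point $x^*$, and together they travel at most $\Lambda$. The point $x^*$ is within $8D_0/\kappa$ of the initial position of some correct robot. For every correct robot $i$, every $r\geq0$ and every $t\geq t_r$,
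\begin{equation}\label{eq:rate}
\norm{x_i(t)-x^*}\leq\Lambda\exp\big(-\rho(r-\Lambda/\delta)\big).
\end{equation}
\end{thmfull}

A single robot never moves, so assume $n\geq2$. Let $h=n-f=4f+\Delta$ and $k=n-2f$. Fix any set $H$ of exactly $h$ correct robots. We assume nothing about the $f$ robots outside $H$. Define three quantities:
\begin{itemize}
\item $D(t)$ is the diameter of $H$ at time $t$.
\item $L(s,t)$ is the total distance travelled by the robots of $H$ during $[s,t]$.
\item $\sigma(t)$ is the smallest radius of a closed ball that is centered at a robot of $H$ and contains at least $k$ robots of $H$ at time $t$.
\end{itemize}
For $i,j\in H$, the vector $x_j-x_i$ changes by at most $L(s,t)$ during $[s,t]$. Both $D$ and $\sigma$ are obtained from pairwise distances by taking maxima, minima and order statistics. Hence
\begin{equation}\label{eq:lip}
|D(t)-D(s)|\leq L(s,t),\qquad|\sigma(t)-\sigma(s)|\leq L(s,t).
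\end{equation}
If $i\in H$ looks at time $s$, then its snapshot satisfies
\begin{equation}\label{eq:order}
R\leq R'\leq D(s),\qquad\sigma(s)\leq R'.
\end{equation}
Indeed, all $h$ robots of $H$ are within $D(s)$ of robot $i$, and at least $h-f=k$ of the $h$ robots nearest to $i$ belong to $H$.

The proof uses three more constants:
\[
\eta=\frac{\kappa}{8n},\qquad\alpha=\frac{\kappa^3}{2^{10}n},\qquad\zeta=\frac{\gamma\kappa}{3}.
\]
From \eqref{eq:param},
\begin{equation}\label{eq:ratios}
\frac{\tau}{\eta}=\frac{\kappa}{16},\qquad\frac{\alpha}{\tau}=\frac{\kappa}{8},\qquad\frac{\gamma}{\alpha}=\frac{\kappa}{64n},\qquad\frac{\gamma}{\tau}\leq\frac{\kappa}{16}.
\end{equation}

The first lemma says that a move based on a recent snapshot is a descent direction at the threshold $\eta\sigma$, although the robot does not know $\sigma$.

\begin{lem}\label{lem:descent}
Suppose $i\in H$ looks at time $s$ and chooses the move $\gamma Rv$. Let $t\geq s$ satisfy $L(s,t)\leq\alpha R$, and let $T=\max\{\eta\sigma(t),\theta\}$ with $0<\theta\leq R$. Then
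\[
\sum_{j\in H}\ip{\psi_T(x_j(t)-x_i(t))}{v}\geq\frac{\Delta}{8}.
\]
\end{lem}
\begin{proof}See Section~\ref{sec:descent}.\end{proof}

The next two lemmas bound the movement from above and from below.

\begin{lem}\label{lem:length}
Let $a\geq0$. Let $P$ be the total distance that robots of $H$ travel after time $a$ in cycles that began before $a$. Then
\[
L(a,\infty)\leq\frac{8hD(a)+32P}{\kappa}.
\]
\end{lem}
\begin{proof}See Section~\ref{sec:length}.\end{proof}

\begin{lem}\label{lem:progress}
If every robot of $H$ has a complete cycle inside $[a,b]$, then $L(a,b)\geq\min\{\delta,\zeta D(a)\}$.
\end{lem}
\begin{proof}See Section~\ref{sec:progress}.\end{proof}

We now derive the theorem. Write $\Lambda_r=L(t_r,\infty)$ and $m_r=L(t_r,t_{r+1})$. Each epoch contains a new cycle of every correct robot, so $t_r\to\infty$.

\textbf{Convergence.} Lemma~\ref{lem:length} with $a=0$ and $P=0$ gives
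\begin{equation}\label{eq:total}
\Lambda_0\leq8hD_0/\kappa\leq\Lambda.
\end{equation}
Thus every robot of $H$ follows a path of finite length and has a limit. Moreover, $m_r\to0$, so $D(t_r)\to0$ by Lemma~\ref{lem:progress}. Hence the limits coincide. Since $h\geq2$, any two correct robots belong to some common choice of $H$. All correct robots therefore have the same limit $x^*$.

\textbf{Distance.} By \eqref{eq:total}, the average distance travelled in $H$ is at most $8D_0/\kappa$. Hence some correct robot starts within that distance of $x^*$. Averaging over all choices of $H$ gives the same bound for the average over all correct robots, so their total is at most $\Lambda$.

\textbf{Time.} By \eqref{eq:lip}, $D(t)\leq D(t_r)+m_r$ on $[t_r,t_{r+1}]$. A cycle that is in progress at $t_{r+1}$ began in this interval, because its robot has already completed an earlier cycle there. By \eqref{eq:order}, its move has length at most $\gamma(D(t_r)+m_r)$. Lemma~\ref{lem:length} with $a=t_{r+1}$ gives
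\[
\Lambda_{r+1}\leq\frac{(8+32\gamma)h}{\kappa}\big(D(t_r)+m_r\big)\leq\frac{9n}{\kappa}\big(D(t_r)+m_r\big).
\]
If $m_r<\delta$, then $D(t_r)\leq m_r/\zeta$ by Lemma~\ref{lem:progress}, and
\[
\Lambda_r=m_r+\Lambda_{r+1}\leq\frac{19n}{\kappa\zeta}m_r=\frac{57n}{\gamma\kappa^2}m_r\leq\frac{m_r}{\rho}.
\]
In this case $\Lambda_{r+1}\leq(1-\rho)\Lambda_r$. By \eqref{eq:total}, at most $\Lambda/\delta$ epochs have $m_r\geq\delta$, and $\Lambda_r$ never increases. Finally, $\norm{x_i(t)-x^*}\leq\Lambda_r$ for $i\in H$ and $t\geq t_r$. Since $H$ was arbitrary, \eqref{eq:rate} follows.

\subsection{Proof of Lemma \ref{lem:descent}}\label{sec:descent}

Let $z_j=x_j(s)-x_i(s)$ for $j\in[n]$, and $z_j'=x_j(t)-x_i(t)$ for $j\in H$. Then $\norm{z_j'-z_j}\leq\alpha R$ for $j\in H$. By Lemma~\ref{lem:huber}(b) and \eqref{eq:ratios},
\begin{equation}\label{eq:perturb}
\norm{\psi_S(z_j')-\psi_S(z_j)}\leq\kappa/8\qquad\text{for }j\in H,\ S\geq\tau R.
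\end{equation}
The robots outside $H$ contribute at most $f$ to $\ip{F_S}{v}$. Since $n\kappa=\Delta$, we obtain
\begin{equation}\label{eq:inrange}
\sum_{j\in H}\ip{\psi_S(z_j')}{v}\geq G(v)-f-\frac{\Delta}{8}\qquad\text{for }\tau R\leq S\leq R.
\end{equation}
The robot decided to move, so $R'\leq4R/\kappa$. By \eqref{eq:lip} and \eqref{eq:order}, $\sigma(t)\leq R'+\alpha R\leq5R/\kappa$. Thus $\eta\sigma(t)\leq R$, and so $T\leq R$. Two cases remain.

\textbf{Case 1: $T\geq\tau R$.} Take $S=T$ in \eqref{eq:inrange} and use $G(v)\geq f+\Delta/4$.

\textbf{Case 2: $T<\tau R$.} Now $T$ is below the range that the robot has checked. We show that $H$ then contains a tight cluster whose pull makes up for the difference. By \eqref{eq:lip} and \eqref{eq:ratios},
\[
\sigma(s)\leq\frac{T}{\eta}+\alpha R\leq\Big(\frac{\kappa}{16}+\alpha\Big)R\leq\frac{\kappa R}{8}.
\]
Hence there is a set $Q\subseteq H$ of $k$ robots with diameter at most $\kappa R/4$ at time $s$. Let $z_*$ be the longest of the vectors $z_j$, $j\in Q$. Since $R$ is the $k$-th smallest length in the snapshot, $\norm{z_*}\geq R$. Put $u=z_*/\norm{z_*}$. For $j\in Q$ and $0<S\leq R$,
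\[
\ip{z_j}{u}\geq(1-\kappa/4)\norm{z_*},\qquad\max\{S,\norm{z_j}\}\leq\norm{z_*}.
\]
Therefore $\ip{\psi_S(z_j)}{u}\geq1-\kappa/4$.

Define $w_j=\norm{\psi_{\tau R}(z_j)}\leq1$ and $W=\sum_{j\in[n]\setminus Q}w_j$. This sum has $2f$ terms. For $j\in Q$ we have $\norm{z_j}\geq3R/4\geq\tau R$, so $w_j=1$. By Lemma~\ref{lem:huber}(c), $\norm{\psi_S(z_j)}\leq w_j$ for all $j$ and all $S\geq\tau R$. Hence $G(u)\geq k-\Delta/4-W$. By the choice of $v$,
\begin{equation}\label{eq:large}
G(v)\geq k-\frac{3\Delta}{8}-W.
\end{equation}
Next we bound the effect of lowering the threshold from $\tau R$ to $T$. By Lemma~\ref{lem:huber}(c) and \eqref{eq:perturb},
\begin{equation}\label{eq:switch}
\sum_{j\in H}\norm{\psi_T(z_j')-\psi_{\tau R}(z_j')}\leq\sum_{j\in H}\Big(1-w_j+\frac{\kappa}{8}\Big)\leq2f-W+\frac{\Delta}{8}.
\end{equation}
Combine \eqref{eq:inrange} at $S=\tau R$ with \eqref{eq:large} and \eqref{eq:switch}. The terms $W$ cancel, and $k-3f=\Delta$, so
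\[
\sum_{j\in H}\ip{\psi_T(z_j')}{v}\geq k-3f-\frac{5\Delta}{8}=\frac{3\Delta}{8}.
\]

\subsection{Proof of Lemma \ref{lem:length}}\label{sec:length}

Fix $b>a$ and write $L=L(a,b)$. Only finitely many cycles meet $[a,b]$, so $L$ is finite. Consider the cycles of robots in $H$ that begin in $[a,b]$ and in which the robot decides to move. Choose $\theta>0$ no larger than the value of $R$ in any of them. Define
\begin{equation}
T(t)=\max\{\eta\sigma(t),\theta\},\qquad V(t)=\sum_{\substack{i,j\in H\\ i<j}}\ell_{T(t)}\big(x_j(t)-x_i(t)\big).
\end{equation}
By Lemma~\ref{lem:huber}(a), $0\leq V(t)\leq h^2D(t)/2$.

We first bound the outdated movement. Call one of these cycles $[s,e]$ \emph{fresh} if $L(s,\min\{e,b\})\leq\alpha R$, and \emph{stale} otherwise. In a stale cycle the robot travels at most
\[
\gamma R\leq\frac{\gamma}{\alpha}L(s,\min\{e,b\}).
\]
The cycles of one robot have disjoint interiors, so its stale cycles contribute at most $(\gamma/\alpha)L$. Let $L_0$ be the distance travelled by $H$ during $[a,b]$, counting each robot only outside its own fresh cycles. Summing over robots and using \eqref{eq:ratios},
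\begin{equation}\label{eq:stale}
L_0\leq P+\frac{n\gamma}{\alpha}L=P+\frac{\kappa}{64}L.
\end{equation}

Now we differentiate $V$. Reparametrize $[a,b]$ by the continuous and strictly increasing function $t\mapsto t+L(a,t)$. This changes neither distances nor the order of events, and it makes $x_i$ Lipschitz for each $i\in H$. By \eqref{eq:lip}, $T$ is Lipschitz too, with $|\dot T|\leq\eta\sum_{i\in H}\norm{\dot x_i}$ almost everywhere. By Lemma~\ref{lem:huber}(a) and (b), $V$ is Lipschitz, and almost everywhere
\begin{equation}\label{eq:dv}
\dot V\leq-\sum_{i\in H}\Big\langle\sum_{j\in H}\psi_T(x_j-x_i),\dot x_i\Big\rangle+\frac{n^2}{4}|\dot T|.
\end{equation}
The last term is at most $(\Delta/32)\sum_{i\in H}\norm{\dot x_i}$. During a fresh cycle of robot $i$, we have $\dot x_i=\norm{\dot x_i}v$. By Lemma~\ref{lem:descent}, its inner product in \eqref{eq:dv} is then at least $(\Delta/8)\norm{\dot x_i}$. At all other times this inner product is at least $-n\norm{\dot x_i}$. Integrating and applying \eqref{eq:stale},
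\begin{align*}
V(b)-V(a)&\leq-\frac{\Delta}{8}(L-L_0)+nL_0+\frac{\Delta}{32}L\\
&\leq-\frac{3\Delta}{32}L+2nL_0\\
&\leq-\frac{\Delta}{16}L+2nP.
\end{align*}
Since $V(b)\geq0$ and $h/\Delta\leq1/\kappa$,
\[
L\leq\frac{8h^2D(a)+32nP}{\Delta}\leq\frac{8hD(a)+32P}{\kappa}.
\]
This bound depends on neither $b$ nor $\theta$. Letting $b\to\infty$ proves the lemma.

\subsection{Proof of Lemma \ref{lem:progress}}\label{sec:progress}

Write $D=D(a)$. We may assume that $D>0$ and $L(a,b)\leq\zeta D$, since otherwise the claim holds. Take $i,i'\in H$ at distance $D$ at time $a$, and let $u=(x_{i'}(a)-x_i(a))/D$. For each $j\in H$,
\[
\ip{x_j(a)-x_i(a)}{u}+\ip{x_j(a)-x_{i'}(a)}{-u}=D.
\]
Each term is at most $D$, so both are nonnegative. Sum over $j$, and exchange $(i,u)$ with $(i',-u)$ if necessary. The vectors $y_j=x_j(a)-x_i(a)$, $j\in H$, then satisfy
\begin{equation}\label{eq:half}
\norm{y_j}\leq D,\qquad\ip{y_j}{u}\geq0,\qquad\sum_{j\in H}\ip{y_j}{u}\geq\frac{hD}{2}=\Big(2f+\frac{\Delta}{2}\Big)D.
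\end{equation}
Let $z_1,\ldots,z_n$ be the snapshot of robot $i$ in a complete cycle inside $[a,b]$. We show that it passes both tests of Algorithm~\ref{alg}. For $j\in H$ we have $\norm{z_j-y_j}\leq\zeta D$, so $R\leq R'\leq(1+\zeta)D$.

At most $2f$ indices have $\norm{z_j}>R$. Thus, by \eqref{eq:half},
\[
\Big(2f+\frac{\Delta}{2}\Big)D\leq\sum_{j\in H}\norm{y_j}\leq2fD+n(R+\zeta D).
\]
Since $\zeta\leq\kappa/6$, this gives $R\geq\kappa D/3\geq\kappa R'/4$. The first test is passed.

Now let $\tau R\leq S\leq R$ and $j\in H$. Since $\max\{S,\norm{y_j}\}\leq(1+\zeta)D$ and $\ip{y_j}{u}\geq0$,
\[
\ip{\psi_S(y_j)}{u}\geq(1-\zeta)\frac{\ip{y_j}{u}}{D}.
\]
By Lemma~\ref{lem:huber}(b) and \eqref{eq:ratios},
\[
\norm{\psi_S(z_j)-\psi_S(y_j)}\leq\frac{\zeta D}{\tau R}\leq\frac{\gamma}{\tau}\leq\frac{\kappa}{16}.
\]
The robots outside $H$ contribute at least $-f$ to $\ip{F_S}{u}$. Using \eqref{eq:half} and $\zeta h/2\leq\Delta/16$,
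\[
G(u)\geq(1-\zeta)\frac h2-\frac{\Delta}{16}-f\geq f+\frac{3\Delta}{8}.
\]
Hence the chosen direction has $G(v)\geq f+\Delta/4$, and the second test is passed. In this cycle robot $i$ travels at least $\min\{\delta,\gamma R\}\geq\min\{\delta,\zeta D\}$.

\section{Proof of Theorem 2}\label{app:lower}

Suppose that a deterministic algorithm $\mathcal A$ drives the diameter of the correct robots to zero in every execution. It then also does so with at most $\lceil n/5\rceil\leq f$ faults. Hence we may take $f=\lceil n/5\rceil$. Since $n\geq3$, this gives $3f\leq n\leq5f$. Define
\[
b_1=\Big\lfloor\frac{n-f}{2}\Big\rfloor,\qquad b_2=\Big\lceil\frac{n-f}{2}\Big\rceil.
\]
Then $b_1+b_2+f=n$ and $f\leq b_1\leq b_2\leq2f$.

Fix a unit vector $e$. For $a\in\{1,2\}$ and $u\in\R^d$, let $X_a(u)$ be the snapshot with $b_a$ copies of $0$, $b_{3-a}$ copies of $e$ and $f$ copies of $u$. Let $X_0$ be the snapshot with $n-f$ copies of $0$ and $f$ copies of $e$. Define
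\[
\lambda_a(u)=\norm{\mathcal A(X_a(u))-e},\qquad\mu=\norm{\mathcal A(X_0)}.
\]

Suppose that $b_a$ robots are at $x$, another $b_{3-a}$ are at $y\neq x$, and the remaining $f$ share one position. Whenever the adversary activates correct robots among the first $b_a$, it gives them a common frame that maps $y-x$ to $e$. They all see $X_a(u)$ for some $u$, and they move together to a point $x'$ with
\begin{equation}\label{eq:ratio}
\norm{x'-y}=\lambda_a(u)\norm{x-y}.
\end{equation}
Similarly, suppose that $n-f$ robots are at $x$ and $f$ robots are at $z\neq x$. With a common frame that maps $z-x$ to $e$, the activated robots at $x$ see $X_0$ and move together by $\mu\norm{z-x}$.

\begin{lem}\label{lem:forced}
The algorithm $\mathcal A$ has the following properties.

(1) There is $a\in\{1,2\}$ such that $\inf_N\prod_{l=1}^N\lambda_a(u_l)=0$ for every sequence $u_1,u_2,\ldots$ in $\R^d$.

(2) Both $\lambda_1$ and $\lambda_2$ are bounded by some $M<\infty$.

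(3) If $\lambda_a(u)=0$ for some $a$ and $u$, then $\mu=0$.
\end{lem}
\begin{proof}See Section~\ref{sec:forced}.\end{proof}

Take $a$ from Lemma~\ref{lem:forced}(1). Let the correct robots form two anchor groups $A_0,A_1$ of size $f$ each, and a mobile group $U$ of size $b_a$. The remaining $b_{3-a}-f$ robots are Byzantine, and this number lies between $0$ and $f$. Initially the anchors are at distance $1$, and $U$ is at their midpoint.

The execution runs in phases $p=1,2,\ldots$. In phase $p$, the target is the anchor $A_{p\bmod2}$, whose position we denote by $y$. All Byzantine robots are placed at $y$, so together with the target they number $b_{3-a}$. The other anchor supplies the remaining $f$ robots. The phase has two steps.

\textbf{Step 1.} Activate only $U$, repeatedly, until its position $x$ satisfies
\[
\norm{x-y}\leq\frac{2^{-p-2}}{1+M}.
\]
By \eqref{eq:ratio} and Lemma~\ref{lem:forced}(1), this takes finitely many rounds.

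\textbf{Step 2.} Activate the target once. If $x\neq y$, then by \eqref{eq:ratio} with index $3-a$, it ends within $M\norm{x-y}$ of $x$. It therefore moves by at most $(1+M)\norm{x-y}\leq2^{-p-2}$. If $x=y$, then $U$ landed exactly on $y$, so $\lambda_a$ has a zero. By Lemma~\ref{lem:forced}(3), $\mu=0$. The other anchor is not at $y$, so the target sees $X_0$ and stays.

By induction on $p$, the anchors move by at most $\sum_{p\geq1}2^{-p-2}=1/4$ in total, so they are always at least $3/4$ apart. At the end of each phase, $U$ is within $1/8$ of the current target, and thus at least $5/8$ from the next one. Hence $U$ is activated at least once in every phase, and each anchor is activated in every second phase. The schedule satisfies Assumption~\ref{ass:schedule}(b), yet the diameter of the correct robots never falls below $3/4$. This contradiction proves Theorem~\ref{thm:lower}.

\subsection{Proof of Lemma \ref{lem:forced}}\label{sec:forced}

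We use executions with $f$ Byzantine robots and two correct groups $C_1,C_2$ of sizes $b_1,b_2$, which start at two points at distance $1$. While the groups are apart, the adversary can show $X_a(u)$ to $C_a$ for any $u$, by placing the Byzantine robots accordingly. If a property fails, we construct an execution in which both groups are activated infinitely often and their distance does not tend to zero.

\textbf{Proof of (1).} Suppose that for each $a$ there is a sequence whose partial products are all at least $c_a\in(0,1]$. Activate $C_1$ and $C_2$ alternately, and show each group its own sequence. By \eqref{eq:ratio}, their distance after every round is at least $c_1c_2$.

\textbf{Proof of (2).} Suppose that $\lambda_a$ is unbounded. If $\lambda_{3-a}(u')>0$ for some $u'$, choose $u$ with $\lambda_a(u)\lambda_{3-a}(u')\geq1$. Activate the groups alternately with these two snapshots. After every pair of rounds, their distance is at least $1$.

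Otherwise $\lambda_{3-a}$ is identically zero. Choose $u$ with $\lambda_a(u)\geq2$. In every round, place the Byzantine robots so that $C_a$ sees $X_a(u)$, and activate both groups. Let $x$ and $y$ be the positions of $C_a$ and $C_{3-a}$ before the round. Then $C_{3-a}$ moves to $x$, while $C_a$ moves to a point $x'$ with
\[
\norm{x'-x}\geq(\lambda_a(u)-1)\norm{x-y}\geq\norm{x-y}.
\]
The distance between the groups never decreases from one round to the next.

\textbf{Proof of (3).} Suppose that $\lambda_a(u)=0$ and $\mu>0$. Activate $C_a$ with the snapshot $X_a(u)$, so that the two groups merge. Then place all Byzantine robots at one point at distance $1/\mu$ from them, and activate $C_{3-a}$ with the snapshot $X_0$. The groups are again at distance $1$. Repeating these two rounds forever prevents convergence.

\end{document}
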